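# How Much Can New Statistics Improve Independence Tests on Noisy Tables?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lee and Kifer calibrated chi-squared and likelihood ratio tests for tables released with Laplace noise, and asked whether statistics designed for privacy would do better. We answer this question for independence tests computed from the noisy table. We work in their asymptotic regime, where the sample size $n$ grows while $n\epsilon^2$ and the dimensions $r\le c$ stay fixed.

Suppose that the margins are uniform and $n\epsilon^2\le 4c$. Their tests then detect dependence at $\ell_1$ distance of order $r^{3/4}c^{3/4}/(n\epsilon)$. We prove that the best test of the same table has order $r^{5/8}c^{3/4}/(n\epsilon)$. If the curator may also choose any i.i.d. noise whose log-density has the same Lipschitz bound, the optimal order is $r^{1/2}c^{3/4}/(n\epsilon)$. The lower bounds cover all tests and arise from the unknown margins. For long two-row tables dominated by Laplace noise, we find the limiting improvement factor exactly: it is $1.2815\ldots$.

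## 1 Introduction

A curator can protect a contingency table by adding independent noise to its cells and publishing the result. Analysts then choose their own tests. Wang, Lee and Kifer (2015), henceforth WLK, showed how to obtain asymptotically correct $p$-values for the classical statistics from such a release. They left open whether other statistics could extract more from it.

Two heuristic calculations suggest an answer. In both, the table has $K=rc$ cells and the Laplace noise has scale one.

**Example 1 (Known expected counts).** Move every cell mean by $\pm\delta$. A sum of squares notices this once $\delta\approx K^{-1/4}$. However, the Laplace density has a corner at zero, and the perturbation rounds it off. For $\delta\le\lambda\le1$, the fraction of residuals in $[-\lambda,\lambda]$ falls by about $\delta^2$, while its standard deviation is about $\sqrt{\lambda/K}$. Counting very small residuals should therefore detect $\delta\approx(\lambda/K)^{1/4}$.

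**Example 2 (Estimated expected counts).** Under independence, each column has a free parameter and only $r$ cells from which to estimate it. Fitted values err by about $r^{-1/2}$, which blurs the corner. Taking $\lambda=r^{-1/2}$ suggests a gain of $r^{1/8}$.

We prove that this gain is attainable and that no use of the table gains more. We also determine what a different noise density can add. At uniform margins, with $n\epsilon^2\le4c$ fixed and $n\to\infty$, the smallest detectable $\ell_1$ distance, multiplied by $n\epsilon$, has the following order.

| Noise | Statistic | $r\le c$ | $r=c$ |
|---|---|---|---|
| Laplace | WLK's $\chi^2$ or likelihood ratio | $r^{3/4}c^{3/4}$ | $K^{3/4}$ |
| Laplace | best possible | $r^{5/8}c^{3/4}$ | $K^{11/16}$ |
| best admissible (Definition 1) | best possible | $r^{1/2}c^{3/4}$ | $K^{5/8}$ |

The room for improvement is thus governed by the *shorter* side of the table. With a bounded number of rows, WLK's tests are optimal at uniform margins up to a constant, however many columns there are.

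Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries and Notations

Throughout, $2\le r\le c$ and $K=rc$. We identify $r\times c$ tables with vectors in $\mathbb R^K$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise.

### 2.1 The Null Hypothesis

The true table is $T\sim\text{Multinomial}(n,\theta)$, and the null hypothesis says that $\theta$ is a product table. Fix a product table $\theta_0=pq^t$ with positive entries. We call it *$M$-balanced* if $\max p\le M/r$ and $\max q\le M/c$.

Let $H=\{xq^t+py^t:x\in\mathbb R^r,\ y\in\mathbb R^c\}$. The tables in $H$ with total zero form the tangent space $H_0$ of the null hypothesis. Let $Q$ be the orthogonal projection onto $H^\perp$. For a table $u$ with total zero, put
$$d(u)=\min_{v\in H_0}\|u-v\|_1 .$$

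### 2.2 The Noise

**Definition 1 (Admissible noise).** A positive probability density $f$ is *admissible* if $\log f$ is 1-Lipschitz. The *noisy table* is $\widetilde T=T+\sqrt n\,V$, where the cells of $V$ are independent of each other and of $T$, with density $f(x/b)/b$.

Replacing a record changes two counts by one. Hence $\widetilde T$ is $\epsilon$-differentially private (Dwork et al., 2006) with $\epsilon=2/(b\sqrt n)$. The Laplace mechanism is the case $f(x)=e^{-|x|}/2$. Every admissible density is at most $1/2$, since $f(y)\ge f(x)e^{-|x-y|}$. Mixtures of translates of an admissible density are admissible.

## 3 Related Work

WLK and Gaboardi et al. (2016) calibrated classical statistics on noisy tables. Kifer and Rogers (2017) improved their power by adapting the quadratic form to the noise. Dolera and Favaro (2021) analyzed goodness-of-fit tests based on the likelihood of the perturbed counts.

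The closest negative result is due to Cai, Daskalakis and Kamath (2017). They showed that the variance of a Laplace-perturbed chi-squared statistic swamps its signal until the sample size is of order $K^{3/4}$. This concerns one statistic and a simple null hypothesis. Amin, Joseph and Mao (2020) improved on that exponent by merging cells before adding noise. We know of no earlier determination of the optimal rate for testing independence from the cellwise release.

A different line of work gives the private test access to the raw records (Acharya, Sun and Zhang, 2018; Aliakbarpour et al., 2019; Kim and Schrab, 2023; Kim, 2026). Such tests cannot in general be run on a table that has already been published, and our lower bounds do not apply to them.

Several of our tools are classical. Random-sign alternatives are standard in minimax testing (Ingster and Suslina, 2003), and the reduction to invariant tests is the Hunt–Stein argument (Lehmann and Romano, 2005). Our integration by parts along the nuisance directions is in the spirit of the van Trees inequality. That singularities of a density can aid inference is an old theme (Ibragimov and Has'minskii, 1981). Geng and Viswanath (2016) used private noise that is not log-concave, in order to minimize the size of the noise.

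## 4 Limits of Private Independence Testing

### 4.1 The Asymptotic Regime

Following WLK, we hold $r,c,b,f$ fixed and let $n\to\infty$, so that privacy noise and sampling noise keep a constant ratio. A *local sequence with drift $u$* consists of probability tables $\theta_n$ with $\sqrt n(\theta_n-\theta_0)\to u$. Its $\ell_1$ distance from the product tables is $(d(u)+o(1))/\sqrt n$.

**Definition 2 (Detection radius).** A *test* is a sequence of possibly randomized decision rules based on $\widetilde T$. It is *valid at $\theta_0$* if its rejection probability has limit superior at most $0.05$ along every local sequence of product tables. Its *radius* $R$ at $\theta_0$ is the infimum of those $\rho$ for which the rejection probability has limit inferior at least $0.95$ along every local sequence with $d(u)\ge\rho$.

Our bounds involve three quantities:
$$g=K^{-1/2},\qquad s=b+g,\qquad w=\frac{b/\sqrt r+g}{b+g}\in[r^{-1/2},1].$$
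Here $g$ is the scale of the sampling noise in a typical cell, $s$ is the total noise scale, and $w$ is the relative blur caused by sampling and by fitting the margins. If $n\epsilon^2\le4c$, then $g\le b/\sqrt r$, so $s\asymp b$ and $w\asymp r^{-1/2}$. This is the case tabulated in Section 1.

### 4.2 Chi-Squared and Likelihood Ratio Statistics

By the *WLK tests* we mean their two independence tests with Laplace noise, using the exact 95% quantile of their plug-in reference distribution.

**Theorem 1.** *At uniform $\theta_0$, the WLK tests have radius $R_{\rm WLK}\asymp K^{3/4}s$.*

The proof is in Appendix B.

### 4.3 Arbitrary Statistics

**Theorem 2 (Lower bounds).** *Let $\theta_0$ be uniform and let $f$ be admissible. Every test that is valid at $\theta_0$ has*
$$R\gtrsim K^{3/4}s\,w^{1/2}.$$
*If $f$ is also log-concave, as the Laplace density is, then every such test has*
$$R\gtrsim K^{3/4}s\,w^{1/4}.$$

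**Theorem 3 (Both bounds are attained).** *Fix $M\ge1$. In each case below there is a single test, not depending on $\theta_0$, that is valid and has the stated radius at every $M$-balanced $\theta_0$. The implied constants depend only on $M$.*

*(a) With Laplace noise, $R\lesssim K^{3/4}s\,w^{1/4}$.*

*(b) With a suitable even admissible density, depending on $r,c,b,M$, we have $R\lesssim K^{3/4}s\,w^{1/2}$.*

The proofs are in Appendices C and D. The test in (a) subtracts the best rank-one approximation from $\widetilde T$. It rejects if the residuals have a large sum of squares, or if *too few of them are very close to zero*. The density in (b) carries ripples of wavelength about $w$, and the test checks whether the residuals still show them.

### 4.4 Tables with Two Rows

For $\beta>0$, let $N$ be the difference of two standard Laplace variables plus a centered Gaussian of variance $2/\beta^2$, all independent. Let $F$ be its density and put $J=\int (F'')^2/F$.

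**Theorem 4 (Exact improvement factor).** *Take $r=2$, uniform $\theta_0$, and Laplace noise with $b=\beta g$. Let $R^*$ be the infimum of the radii of tests valid at $\theta_0$. For fixed $\beta$,*
$$\lim_{c\to\infty}\frac{R_{\rm WLK}}{R^*}=\Big(\frac{J\operatorname{Var}(N^2)}4\Big)^{1/4}.$$
*As $\beta\to\infty$, the right side tends to*
$$\Big(28\int_0^\infty\frac{e^{-x}}{1+x}\,dx-14\Big)^{1/4}=1.2815\ldots$$

The proof is in Appendix E. The optimal test uses the sum of $F''/F$ over the centered differences between the two rows, measured in units of the Laplace scale. As $\beta\to\infty$, this function becomes $(|x|-1)/(|x|+1)$.

## 5 Conclusions

In WLK's regime, at uniform margins and with $n\epsilon^2\le4c$, a new statistic can shrink the detectable dependence by a factor of order $r^{1/8}$ and no more. Changing the admissible noise as well raises this factor to order $r^{1/4}$. Neither change affects the factor $c^{3/4}$.

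These results let $n$ grow first, although the constants in Theorems 1–3 are uniform in $r$, $c$ and $b$. We have not treated sparse tables, very unbalanced margins, or noise that is correlated across cells.

## Appendix A: The Limit Experiment

Let $A$ be a centered Gaussian table with covariance $\operatorname{diag}(\theta_0)-\theta_0\theta_0^t$, independent of $V$. A single index $i$ will denote a cell.

**Lemma 1.** *Along a local sequence with drift $u$, the table $X_n=(\widetilde T-n\theta_0)/\sqrt n$ converges in total variation to $X=u+A+V$. If a valid test has radius less than $\rho$, then there is a function $\phi:\mathbb R^K\to[0,1]$, invariant under translation by $H_0$, such that*
$$E\phi(A+V)\le0.05,\qquad E\phi(u+A+V)\ge0.95\ \text{ whenever }d(u)\ge\rho .$$

*Proof.* The density of $V$ is bounded and continuous. By the central limit theorem, the densities of $X_n$ therefore converge pointwise, and Scheffé's lemma gives the first claim.

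View the decision rules as functions of $X_n$ and take a weak-$*$ subsequential limit in $L^\infty$. Every element of $H_0$ is the drift of a sequence of product tables. So the limit has level $0.05$ on all of $H_0$, and it has the required power.

Both properties survive averaging over translations by an isotropic Gaussian vector in $H_0$. Let its variance tend to infinity and take another weak-$*$ limit. The result is almost everywhere invariant under each translation in $H_0$, so by Fubini's theorem it has an invariant version. ∎

We record two facts for later use.

First, $Q\theta_0=0$. Thus $QX$ has the law of $Qu+Q\xi$, where $\xi_i=V_i+G_i$ and the $G_i$ are independent centered Gaussians of variance $\theta_0[i]$. If the $\xi_i$ are centered with fourth moments $O(s^4)$, expanding the quadratic form gives
$$E\|QX\|_2^2=E\|Q\xi\|_2^2+\|Qu\|_2^2,\qquad \operatorname{Var}\|QX\|_2^2\lesssim Ks^4+s^2\|Qu\|_2^2. \tag{1}$$

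Second, choose $m=\lfloor r/2\rfloor\lfloor c/2\rfloor\ge K/9$ disjoint $2\times2$ blocks. At uniform $\theta_0$, the interaction contrast of each block vanishes on $H$. Therefore
$$d(u)\ge\sum_{\rm blocks}|u_{11}-u_{12}-u_{21}+u_{22}|. \tag{2}$$

## Appendix B: Proof of Theorem 1

At uniform $\theta_0$, Taylor expansion shows that both statistics equal $K\|QX_n\|_2^2+o_P(1)$. The reference law converges to that of $K\|Q\xi\|_2^2$, whose distribution function is continuous and strictly increasing on $(0,\infty)$. In the limit, both tests reject when $\|QX\|_2^2$ exceeds its null 95% quantile $t$.

By (1) and Chebyshev's inequality, the power exceeds $0.95$ once $\|Qu\|_2^2\ge Cs^2\sqrt K$. Here $Qu$ has total zero, so $d(u)\le\|Qu\|_1\le\sqrt K\|Qu\|_2$. This proves the upper bound.

For the lower bound, use the inequality of Carbery and Wright (2001): a nonzero quadratic polynomial $\Pi$ of a log-concave random vector satisfies $\Pr(|\Pi|\le x\sqrt{E\Pi^2})\lesssim\sqrt x$. The fourth cumulant of $\xi_i$ is nonnegative, so
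$$\operatorname{Var}\|Q\xi\|_2^2\ge2(\operatorname{Var}\xi_1)^2\operatorname{tr}Q\gtrsim Ks^4 .$$
Hence $\|Q\xi\|_2^2$ lies within $xs^2\sqrt K$ of $t$ with probability $O(\sqrt x)$.

Let $u$ equal $\delta\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on each block and zero elsewhere, with $\delta=\kappa sK^{-1/4}$ and $\kappa\le1$. Then $Qu=u$, and the statistic changes by $\|u\|_2^2+2\langle u,\xi\rangle$. With probability $0.99$ this is $O(\kappa s^2\sqrt K)$. The power is thus at most $0.06+O(\sqrt\kappa)$, which is below $0.95$ for a small absolute $\kappa$. By (2), $d(u)\ge4\delta K/9$. ∎

## Appendix C: Proof of Theorem 2

Put $\eta=1/2$ if $f$ is log-concave and $\eta=0$ otherwise. Let $\gamma_\sigma$ be the centered Gaussian density of variance $\sigma^2$, and let $f_\sigma=f*\gamma_\sigma$. Let $S$ be a table of independent uniform signs, independent of everything else.

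**Lemma 2.** *Let $P$ be an orthogonal projection on $\mathbb R^K$ whose diagonal entries all equal $h>0$. Let $\phi:\mathbb R^K\to[0,1]$ be invariant under translation by its range. If $0<g,\delta\le1$ and $\xi$ has independent coordinates with density $f_g$, then*
$$|E\phi(\xi+\delta S)-E\phi(\xi)|\lesssim\delta^2\sqrt K\,\lambda^{\eta-1},\qquad\lambda=\max(g,\sqrt h).$$

*Proof.* We split the perturbation of the density into a smooth part and a rough part. Invariance will make the rough part nearly invisible.

*Step 1: the splitting.* Write $\|v\|_*^2=\int v^2/f$ and $\ell=\log f$. Almost everywhere,
$$f'(x+y)-f'(x)=\big(f(x+y)-f(x)\big)\ell'(x+y)+f(x)\big(\ell'(x+y)-\ell'(x)\big).$$
The first term has norm at most $e^{|y|}-1$, and the second has norm at most $2$. If $\ell'$ is monotone, then $\int|\ell'(x+y)-\ell'(x)|\,dx\le2|y|$. Since $f\le1/2$, the squared norm of the second term is then at most $2|y|$. In both cases,
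$$\|f'(\cdot+y)-f'\|_*\le3|y|^\eta e^{|y|}. \tag{3}$$

Write $f_g''=v+\zeta'$ with $v=f_\lambda''$ and $\zeta=(f_g-f_\lambda)'$. Both $v$ and $\zeta$ have integral zero. Moreover,
$$v=\int\big(f'(\cdot-y)-f'\big)\gamma_\lambda'(y)\,dy,\qquad \zeta=\int\big(f'(\cdot-y)-f'\big)(\gamma_g-\gamma_\lambda)(y)\,dy .$$
By (3), $\|v\|_*\lesssim\lambda^{\eta-1}$ and $\|\zeta\|_*\lesssim\lambda^\eta$. Either $\lambda=g$ and $\zeta=0$, or $\lambda=\sqrt h$. Hence
$$\|v\|_*+h^{-1/2}\|\zeta\|_*\lesssim\lambda^{\eta-1}. \tag{4}$$

*Step 2: interpolation.* For $0\le t\le1$, let
$$\pi_t=(1-t)f_g+\tfrac t2\big(f_g(\cdot+\delta)+f_g(\cdot-\delta)\big).$$
This density is smooth and admissible, and $\pi_t\asymp f$. Let $E_t$ denote expectation for a vector $Y$ with independent coordinates of density $\pi_t$.

Put $\tau(y)=(\delta-|y|)_+/2$, which has integral $\delta^2/2$. Taylor's formula gives $\partial_t\pi_t=\tau*f_g''$. Define
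$$\alpha=\frac{\tau*v}{\pi_t},\qquad a=\frac{\tau*\zeta}{\pi_t},\qquad \sigma=\frac{\pi_t'}{\pi_t}.$$
These three functions have mean zero under $\pi_t$, and $|\sigma|\le1$. Translation by at most one changes $\|\cdot\|_*$ by a bounded factor, so $E_t\alpha^2\lesssim\delta^4\|v\|_*^2$ and $E_ta^2\lesssim\delta^4\|\zeta\|_*^2$. Differentiating the product density gives
$$\frac{d}{dt}E_t\phi=E_t\Big[\phi\sum_i\alpha(Y_i)\Big]+E_t\Big[\phi\sum_i(a'+a\sigma)(Y_i)\Big]. \tag{5}$$
By Cauchy–Schwarz, the first term is $O(\delta^2\sqrt K\|v\|_*)$.

*Step 3: using invariance.* Let $\Pi_t(y)=\prod_i\pi_t(y_i)$, and consider the vector field $\Pi_t(y)\,P\,(a(y_1),\dots,a(y_K))^t$. Every derivative of $f_g$ or $f_\lambda$ is bounded by a multiple of $f$. So the field and its first derivatives are integrable.

The field takes values in the range of $P$. Its divergence therefore integrates to zero over almost every translate of that range, and $\phi$ is constant on each translate. The divergence equals
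$$\Pi_t(y)\Big[h\sum_i(a'+a\sigma)(y_i)+\sum_{i\ne j}P_{ij}\sigma(y_i)a(y_j)\Big].$$
Thus the second term of (5) is
$$-\frac1h\,E_t\Big[\phi\sum_{i\ne j}P_{ij}\sigma(Y_i)a(Y_j)\Big].$$
Summands indexed by different unordered pairs are uncorrelated, and $\sum_{ij}P_{ij}^2=Kh$. The inner sum therefore has second moment at most $2Kh\,E_ta^2$. So the second term of (5) is $O(\delta^2\sqrt K\,h^{-1/2}\|\zeta\|_*)$. Apply (4) and integrate over $t$. ∎

*Proof of Theorem 2.* Take the random drift $u=\delta(S-\bar S\mathbf 1)$, where a bar denotes the average entry. The block contrasts of $S$ are independent, and each has absolute value at least $2$ with probability $5/8$. By (2), $d(u)\ge\delta K/9$ with probability at least $1/2$.

If $R<\delta K/9$, Lemma 1 gives an invariant $\phi$ with
$$E\phi(u+A+V)-E\phi(A+V)\ge0.475-0.05=0.425. \tag{6}$$
We choose $\delta$ so that (6) fails. Write $A=g(Z-\bar Z\mathbf 1)$, with $Z$ standard Gaussian.

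*Case $g>b/10$.* Take $\delta=gK^{-1/4}/2$. The chi-squared divergence of $\delta S+gZ$ from $gZ$ is $\cosh(\delta^2/g^2)^K-1\le e^{1/32}-1$. Their total variation distance is thus below $0.1$. Centering and adding $V$ cannot increase it, so (6) fails. Hence $R\gtrsim K^{3/4}g\gtrsim K^{3/4}s$, which suffices because $w\le1$.

*Case $g\le b/10$.* Rescale so that $b=1$. For a fixed $x$, the total variation distance between $V+x\mathbf 1$ and $V$ is at most
$$\tfrac12|x|\,E\Big|\sum_i\ell'(V_i)\Big|\le\tfrac12|x|\sqrt K .$$
Conditioning on $(S,Z)$, we may therefore delete the terms $\bar S\mathbf 1$ and $\bar Z\mathbf 1$ in (6), at a total cost of at most $g+\delta/2$.

By symmetry, the projection onto $H_0$ has constant diagonal $h=(r+c-2)/K\ge1/r$. In Lemma 2 we then have $\lambda\gtrsim w$. So the left side of (6) is at most
$$0.1+\delta/2+C\delta^2\sqrt K\,w^{\eta-1}.$$
This is below $0.425$ for $\delta=\kappa K^{-1/4}w^{(1-\eta)/2}$ with a small absolute $\kappa$. Undoing the scaling gives $R\gtrsim K^{3/4}s\,w^{(1-\eta)/2}$. ∎

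## Appendix D: Proof of Theorem 3

In this appendix constants may depend on $M$. Put $\eta=1/2$ in case (a) and $\eta=0$ in case (b). In both cases the density $f$ will be even, with fourth moment bounded by an absolute constant.

### D.1 Residuals and the sum of squares

Subtract from $\widetilde T$ its best rank-one approximation in Euclidean norm, and divide by $\sqrt n$. The residual map is smooth near $\theta_0$, where its derivative is $Q$. So the result converges in law to
$$e=\Delta+Q\xi,\qquad\Delta=Qu .$$
Since $u-\Delta+(\sum_i\Delta_i)\theta_0\in H_0$, we have $d(u)\le2\|\Delta\|_1$.

The statistics below, and their null means, are continuous in $\theta_0$. Replacing $\theta_0$ by the product of the normalized noisy margins leaves their limits unchanged. It therefore suffices to analyze $e$.

The first rule rejects when $\|e\|_2^2$ exceeds its null mean by $Cs^2\sqrt K$. By (1) and Chebyshev's inequality, a suitable $C$ gives level at most $1/49$. The power exceeds $0.95$ unless
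$$\|\Delta\|_2^2\lesssim s^2\sqrt K. \tag{7}$$
This already gives $R\lesssim K^{3/4}s$. So Laplace noise and this rule prove both claims when $w$ exceeds a constant $w_0=w_0(M)$.

From now on assume $w\le w_0$, with $w_0$ small. Then $g\le b$, and we rescale so that $b=1$.

Let $P=I-Q$, and let $\bar p,\bar q$ be the unit vectors along $p,q$. Then $Q=(I-\bar p\bar p^t)\otimes(I-\bar q\bar q^t)$, with $\max\bar p\le M/\sqrt r$ and $\max\bar q\le M/\sqrt c$. It follows that
$$\sum_j|P_{ij}|\lesssim1,\qquad\sum_jP_{ij}^2=P_{ii}\le 2M^2/r\le1/2 .$$
Define $\delta_i=\Delta_i/Q_{ii}$. Let $B_{ij}=-P_{ij}/Q_{ii}$ for $j\ne i$, and let $B_{ii}=0$. Then
$$e_i/Q_{ii}=\delta_i+\xi_i+(B\xi)_i=\delta_i+V_i+W_i,\qquad W_i=G_i+(B\xi)_i .$$
The variable $W_i$ is symmetric, is independent of $V_i$, and has variance $O(w^2)$.

### D.2 A variance bound

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

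**Lemma 3.** *For every smooth $\psi$ with $\psi,\psi'\in L^2$, and every $\Delta$,*
$$\operatorname{Var}\sum_i\psi(e_i/Q_{ii})\lesssim K\big(\|\psi\|^2+\|\psi'\|^2/r\big).$$

*Proof.* Each $\xi_i$ has an admissible density and bounded variance. Hence, for all $x,y$,
$$E\psi(\xi_i+x)^2\le\|\psi\|^2,\qquad E\big(\psi(\xi_i+x)-\psi(\xi_i+y)\big)^2\le(x-y)^2\|\psi'\|^2 .$$
Differentiating the density shows also that $x\mapsto E\psi(\xi_i+x)$ is $\|\psi\|$-Lipschitz.

Let $\Psi_i=\psi(e_i/Q_{ii})$, so that $E\Psi_i^2\le\|\psi\|^2$. Let $\Psi_i=\sum_U\Psi_i^U$ be its Hoeffding decomposition in the independent variables $\xi_l$, where $U$ ranges over sets of cells. The total second moment of the components containing $l$ is the expected variance in $\xi_l$ given the other variables.

Apply this fact to $\Psi_i$ and to its average over $\xi_i$. For $l\ne i$ we obtain
$$\sum_{U\ni l}E(\Psi_i^U)^2\lesssim B_{il}^2\|\psi'\|^2,\qquad\sum_{U\ni l,\ U\not\ni i}E(\Psi_i^U)^2\lesssim B_{il}^2\|\psi\|^2 .$$
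For $i\ne j$, split $\operatorname{Cov}(\Psi_i,\Psi_j)=\sum_{U\neq\emptyset}E\Psi_i^U\Psi_j^U$ according to whether $U$ contains both, one or neither of $i,j$. Cauchy–Schwarz gives
$$|\operatorname{Cov}(\Psi_i,\Psi_j)|\lesssim|B_{ij}B_{ji}|\,\|\psi'\|^2+\Big(|B_{ij}|+|B_{ji}|+\sum_l|B_{il}B_{jl}|\Big)\|\psi\|^2 .$$
The absolute row and column sums of $B$ are bounded, and $\sum_{ij}B_{ij}^2\lesssim K/r$. Summing over $i,j$ proves the lemma. ∎

### D.3 The mean

Put $\lambda=Lw$, where $L\ge1$ is a large constant. We choose $L$ first and then $w_0$. In this way both $\max_i\operatorname{sd}(W_i)/\lambda$ and $\lambda$ are as small as needed.

**Lemma 4.** *For Laplace noise in case (a), and for a suitable even admissible density in case (b), there is a smooth $\psi$ such that $\|\psi\|^2+\lambda^2\|\psi'\|^2\lesssim\lambda^{2\eta}$ and, for all $i$ and $\delta$,*
$$E\psi(V_i+W_i)-E\psi(V_i+W_i+\delta)\gtrsim\lambda^{1+2\eta}\min(\delta^2/\lambda^2,1). \tag{8}$$

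*Proof in case (a).* Take $\psi(x)=e^{-x^2/(2\lambda^2)}$, which satisfies the norm bound. Let $\varphi_i$ be the characteristic function of $W_i$. By Fourier inversion, the left side of (8) equals
$$\frac{\lambda}{\sqrt{2\pi}}\int e^{-\lambda^2t^2/2}\,\varphi_i(t)\,\frac{1-\cos t\delta}{1+t^2}\,dt .$$
The function $\varphi_i$ is positive, being a product of Laplace and Gaussian characteristic functions. Also $\varphi_i(t)\ge1-t^2EW_i^2/2\ge1/2$ for $|t|\le1/\lambda$.

Keep only the range $1/(2\lambda)\le t\le1/\lambda$. There $1/(1+t^2)\gtrsim\lambda^2$, and the average of $1-\cos t\delta$ is at least a constant times $\min(\delta^2/\lambda^2,1)$. This proves (8).

*Proof in case (b).* Fix a nonzero smooth even function $\chi$, with values in $[0,1]$, supported on $1\le|x|\le2$. Put
$$\psi(x)=\chi(x)\cos(x^2/\lambda),\qquad f^\circ(x)=\frac{\operatorname{sech}(x/2)}{2\pi},\qquad f=\frac{f^\circ+a\lambda\psi}{C_f},$$
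where $C_f$ normalizes $f$. We have $|(\log f^\circ)'|\le1/2$, $f^\circ\ge0.1$ on $[-2,2]$, and $|\lambda\psi'|\lesssim1$. So $f$ is admissible, with $C_f\asymp1$, for a small absolute $a>0$. The norm bound on $\psi$ is immediate.

Define
$$\Gamma_\lambda(y)=\int\psi(x)\psi(x+\lambda y)\,dx,\qquad\Gamma(y)=\tfrac12\int\chi(x)^2\cos(2xy)\,dx .$$
With $t=\lambda y$, the product formula for cosines gives
$$\Gamma_\lambda(y)=\tfrac12\int\chi(x+\tfrac t2)\chi(x-\tfrac t2)\Big[\cos(2xy)+\cos\frac{2x^2+t^2/2}{\lambda}\Big]dx .$$
The second cosine contributes $O(\sqrt\lambda)$ by van der Corput's lemma. The contribution of the first differs from $\Gamma(y)$ by $O(\lambda|y|)$, and also by $O(1/|y|)$ after an integration by parts. Hence $\sup|\Gamma_\lambda-\Gamma|\lesssim\sqrt\lambda$.

The first three derivatives of $\Gamma_\lambda$ are uniformly bounded, because $\|\psi^{(j)}\|\lesssim\lambda^{-j}$. Two integrations by parts give $\int\psi(x)f^\circ(x-t)\,dx=O(\lambda^2)$, uniformly in $t$.

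Now consider the even function
$$\nu(y)=\frac{C_f}{a\lambda}E\psi(V_i+W_i+\lambda y)-\Gamma(y).$$
The estimates above give $\sup|\nu|\lesssim\sqrt\lambda+E|W_i|/\lambda$ and $\sup|\nu'''|\lesssim1$. The interpolation inequality $\sup|\nu''|\lesssim(\sup|\nu|)^{1/3}(\sup|\nu'''|)^{2/3}$ shows that $\nu''$ is small as well. Since $\nu'(0)=0$, the difference $|\nu(0)-\nu(y)|$ is at most an arbitrarily small multiple of $\min(y^2,1)$.

Finally, $\Gamma(0)-\Gamma(y)\gtrsim\min(y^2,1)$. Indeed, this difference is positive for $y\ne0$, has positive curvature at zero, and tends to $\Gamma(0)>0$ at infinity. This proves (8). ∎

### D.4 The second rule

Since $\lambda^2\ge1/r$, Lemmas 3 and 4 show that $\sum_i\psi(e_i/Q_{ii})$ has standard deviation at most $C\sqrt K\lambda^\eta$, for every $\Delta$. The second rule rejects when this sum falls more than $7C\sqrt K\lambda^\eta$ below its null mean. Our test rejects when either rule does, so its level is at most $2/49<0.05$.

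By (8) and Chebyshev's inequality, the power exceeds $0.95$ unless both (7) and
$$\sum_i\min(\delta_i^2/\lambda^2,1)\lesssim\sqrt K\,\lambda^{-1-\eta} \tag{9}$$
hold. Suppose they do. Cauchy–Schwarz and (9) give
$$\sum_{|\delta_i|\le\lambda}|\delta_i|\lesssim K^{3/4}\lambda^{(1-\eta)/2}.$$
By (9), only $O(\sqrt K\lambda^{-1-\eta})$ cells remain. Cauchy–Schwarz and (7) give
$$\sum_{|\delta_i|>\lambda}|\delta_i|\lesssim K^{1/2}\lambda^{-(1+\eta)/2}\le K^{3/4}\lambda^{(1-\eta)/2},$$
where the last step uses $K^{1/4}\lambda\ge(c/r)^{1/4}\ge1$. Thus $d(u)\le2\sum_i|\delta_i|\lesssim K^{3/4}w^{(1-\eta)/2}$. Undoing the scaling proves the theorem. ∎

## Appendix E: Proof of Theorem 4

By Lemma 1 we may work with $X$. Rescale so that $b=1$. The row differences are
$$D_j=X[1,j]-X[2,j]=\delta_j+N_j,$$
where $\delta_j=u[1,j]-u[2,j]$ and the $N_j$ are independent copies of $N$. Also $d(u)=\min_t\sum_j|\delta_j-t|$.

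Let $\Phi$ be the standard normal distribution function and put $z=2\Phi^{-1}(0.95)$. We show that
$$R^*\sim c^{3/4}(4z^2/J)^{1/4},\qquad R_{\rm WLK}\sim c^{3/4}\big(z^2\operatorname{Var}(N^2)\big)^{1/4}. \tag{10}$$

*The score.* Put $\psi=F''/F$. Every derivative of $F$ is bounded by a multiple of $F$, so $\psi$ and its derivatives are bounded.

The difference $Y$ of two standard Laplace variables has density $F_\infty(y)=(1+|y|)e^{-|y|}/4$. Its ratio $F_\infty''/F_\infty$ is $\psi_\infty(y)=(|y|-1)/(|y|+1)$, and
$$\psi(x)=E[\psi_\infty(Y)\mid N=x].$$
Up to normalization, the conditional density of $|Y|$ depends on $x$ only through the factor $\cosh(\beta^2xy/2)$. It therefore has monotone likelihood ratio in $|x|$, so $\psi$ is even and nondecreasing in $|x|$.

Since $F$ is symmetric and unimodal, $\mu(\delta)=E\psi(N+\delta)$ satisfies $\mu(\delta)\ge\mu(0)=0$. Taylor expansion gives $\mu(\delta)=J\delta^2/2+O(\delta^4)$.

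*Lower bound on $R^*$.* An invariant test depends only on $D$ and on the total $\Sigma$ of $X$, which equals the total of $V$. Given the row differences of $V$, its column sums are independent, symmetric and log-concave. By the strong law and Lyapunov's theorem, the conditional law of $\Sigma/\sqrt c$ converges almost surely to a centered Gaussian of variance $4$.

Weak convergence of log-concave densities to a density implies convergence in total variation (Cule and Samworth, 2010). So $\Sigma$ can be replaced by independent randomness at a cost of $o(1)$, uniformly in $u$.

Take $\delta_j=\pm\delta$ with independent uniform signs, where $c\delta^4J/4=y^2$ and $0<y<z$. Then $d(u)=(1-o_P(1))c\delta$. The likelihood ratio of $D$ is
$$\prod_j\big(1+\delta^2\psi(D_j)/2+O(\delta^4)\big),$$
and each factor has null mean one. Under the null, its logarithm is asymptotically normal with mean $-y^2/2$ and variance $y^2$. By the Neyman–Pearson lemma, the average power is at most $\Phi(y-z/2)+o(1)$, which is eventually below $0.95$. Letting $y\uparrow z$ gives the lower bound on $R^*$ in (10).

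*Upper bound on $R^*$.* Reject when $\sum_j(D_j-\bar D)^2$ exceeds its null mean by $c^{0.6}$, an event of null probability $o(1)$. Spend the remaining level on large values of $\sum_j\psi(D_j-\bar D)$.

By invariance we may assume $\sum_j\delta_j=0$. The first rule has power tending to one if $\sum_j\delta_j^2\ge2c^{0.6}$, so assume the reverse inequality. Then $\sum_j|\delta_j|=o(c)$ and $\sum_j\psi'(D_j)=o_P(c)$. Since $\bar D=O_P(c^{-1/2})$, removing $\bar D$ changes the second statistic by $o_P(\sqrt c)$.

The sum $\sum_j\psi(D_j)$ is asymptotically normal, with mean $\sum_j\mu(\delta_j)$ and variance $(1+o(1))cJ$. Columns with $|\delta_j|>c^{-0.1}$ carry $\ell_1$ mass at most $2c^{0.7}=o(c^{3/4})$, and they contribute nonnegatively to the mean. If $d(u)\ge\rho$ with $\rho$ of order $c^{3/4}$, Cauchy–Schwarz on the other columns gives
$$\sum_j\mu(\delta_j)\ge(1-o(1))\frac{J\rho^2}{2c}.$$
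The limiting power exceeds $0.95$ once this exceeds $z\sqrt{cJ}$ by a fixed factor. This proves the first half of (10).

*The WLK tests.* By Appendix B, these tests reject for large values of $\sum_j(D_j-\bar D)^2$. Again we may assume $\sum_j\delta_j=0$ and $\sum_j\delta_j^2<2c^{0.6}$. The statistic is then asymptotically normal with variance $c\operatorname{Var}(N^2)$, and its mean is shifted by $\sum_j\delta_j^2\ge d(u)^2/c$. Alternating signs give asymptotic equality. This proves the second half of (10).

*The limit $\beta\to\infty$.* Here $\operatorname{Var}(N^2)\to\operatorname{Var}(Y^2)=72-16=56$. Since $\psi_\infty$ is Lipschitz, $\psi(N)\to\psi_\infty(Y)$ in $L^2$. Therefore
$$J\to\frac12\int_0^\infty\frac{(x-1)^2}{1+x}e^{-x}\,dx=2\int_0^\infty\frac{e^{-x}}{1+x}\,dx-1 .$$
Multiplying by $56/4$ and taking the fourth root gives the stated constant. ∎
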